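\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sK}{\mathsf K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\app}[2]{\subsection*{Appendix #1.\\ #2}}

\title{\bf Joint eigenvalue distribution of two coupled random matrices in the bulk,\\ from fixed to strong coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two hermitian $N\times N$ matrices with confining polynomial potentials, coupled by $N\tr(M-\tilde M)^2/2t$, where $t$ may have any order between $1/N$ and $1$. We prove that the unfolded joint correlation kernel of the two spectra is the extended sine kernel with time lag $Nt\rho\tilde\rho$, up to an error $O(1/N)$. This order is optimal, and the estimate is uniform from microscopic to macroscopic distances. It holds along any sequence for which $t$ and the mean densities converge, on compact parts of the bulk that avoid a finite set of points. That set is empty when $t\to0$. No parity, convexity or one-cut assumption is made. In particular, in this region the mixed connected two point function is $O(N^{-2})$ at fixed coupling, and the two spectra decouple locally if and only if $Nt\to\infty$.
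\end{abstract}

The correlations between the eigenvalues of a large random matrix are expected to depend very little on its law. Eynard \cite{E97}, extending the work of Br\'ezin and Zee \cite{BZ} on one matrix, examined this question for two matrices with polynomial potentials and a bilinear coupling. A formal computation with a one-cut ansatz led him to three conclusions. Close eigenvalues of one matrix obey the sine law. The smoothed two point function at large distance has an explicit form, with the same singularity on the diagonal as for one matrix. Finally, eigenvalues of different matrices are uncorrelated, their connected function being of order $N^{-2}$. He also found a larger and apparently universal mixed correlation along a complex curve, which the eigenvalues never reach. In \cite{E98} he argued that such a correlation becomes visible for a time dependent matrix at short time lags.

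For one matrix the sine law is a theorem \cite{PS,DKMVZ}. Schubert and Venker \cite{SV} showed, for convex analytic potentials, that after unfolding it holds with error $O(1/N)$ at all distances in the bulk. For two matrices, Duits, Kuijlaars and Mo \cite{DK,Mo,DKM} proved the sine law for one of the two spectra in regular cases, when one potential is even and the other is an even quartic. Figalli and Guionnet \cite{FG} treated several matrices with convex potentials, a norm cut-off and a weak interaction. They showed that the joint gap statistics and the energy averaged correlations are those of independent gaussian matrices. The two spectra are also the two ends of a family of non-intersecting Brownian bridges, and for such bridges with smooth boundary data the sine law at interior times is proved in \cite{AH}. These works do not give pointwise mixed correlations, and they do not reach strong coupling.

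Here we prove a single formula for all the joint correlation functions in the bulk (Theorem \ref{main}). It holds for arbitrary confining polynomial potentials, at all distances, and for couplings $1/t$ of any order between $1$ and $N$. We assume that $t$ and the mean densities converge, and when $t$ does not tend to $0$ we exclude finitely many points. The universal object is the extended sine kernel, which describes Dyson's Brownian motion at two times \cite{TW} and the parametric correlations of disordered systems \cite{SA}. Eynard's sine law and his bound $N^{-2}$ are special cases. The formula also gives the exact threshold at which his decoupling fails. His complex curve lies at a distance of order $t$ from the real spectrum, and the two spectra are correlated when this distance is comparable to the level spacing.

We use the kernels of Eynard and Mehta \cite{EM}, and the dual differential systems of Bertola, Eynard and Harnad \cite{BEH}. The difficulty in a WKB analysis of these systems is to know which solutions actually occur. We settle it locally, without a Riemann--Hilbert analysis, by showing that certain real combinations of wave functions and kernels have at most one zero in the upper half plane. Section 1 states the result and proves it for bounded coupling. Section 2 treats strong coupling. The technical lemmas are proved in the appendices.

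\section{The 2-matrix model}

Let $V$ and $W$ be real polynomials of even degree at least $2$, with positive leading coefficients. The hermitian $N\times N$ matrices $M,\tilde M$ have the law
\begin{equation}\label{model}
\frac1Z\exp\Big(-N\tr\Big[V(M)+W(\tilde M)+\frac1{2t}(M-\tilde M)^2\Big]\Big)\,dM\,d\tilde M .
\end{equation}
For fixed $t$ this is the model of \cite{E97}. Indeed, a convergent weight $e^{-N\tr[V_1(M)+V_2(\tilde M)-M\tilde M]}$ with real polynomial potentials takes the form \eqref{model} after the substitution $\tilde M\to\tilde M/t$, for a suitable $t$.

Let $\rho_N,\tilde\rho_N$ be the mean eigenvalue densities, of mass $1$. Throughout the paper $t=t_N$, and $N\to\infty$ along a sequence such that
\begin{equation}\label{hyp}
t\to t_*\in[0,\infty),\qquad \inf Nt>0,\qquad \rho_N\to\mu,\quad\tilde\rho_N\to\tilde\mu\ \text{ weakly}.
\end{equation}
The last condition always holds along a subsequence (Lemma \ref{apriori}), and it is automatic if $t_*=0$ (Section 2). For fixed $t$ the existence of the limits is studied in \cite{G}.

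Let $R_{k,l}$ be the joint intensity of $k$ eigenvalues of $M$ and $l$ eigenvalues of $\tilde M$, so that $R_{1,0}=N\rho_N$. The theorem of Eynard and Mehta \cite{EM} states that
\begin{equation}\label{EM}
R_{k,l}(x_1,\dots,x_k;y_1,\dots,y_l)=\det\begin{pmatrix}K_{11}(x_i,x_j)&K_{12}(x_i,y_j)\\K_{21}(y_i,x_j)&K_{22}(y_i,y_j)\end{pmatrix},
\end{equation}
with the kernels \eqref{kernels} below. We \emph{normalize} this matrix by dividing each row and each column by the square root of its diagonal entry.

The unfolded position of an eigenvalue $x$ of $M$ is $F_N(x)=N\int_{-\infty}^x\rho_N$. That of an eigenvalue $y$ of $\tilde M$ is $\tilde F_N(y)=N\int_{-\infty}^y\tilde\rho_N$. For any pair of points, $\theta$ denotes the difference of their unfolded positions. For a mixed pair $(x,y)$ we also put
\[
s=Nt\,\rho_N(x)\,\tilde\rho_N(y).
\]
The extended sine kernel is given by $\sK_{11}=\sK_{22}=\sin(\pi\theta)/\pi\theta$ and
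\begin{equation}\label{ext}
\sK_{12}=\int_0^1e^{\pi^2s(k^2-1)/2}\cos(\pi k\theta)\,dk,\qquad
\sK_{21}=-\int_1^\infty e^{-\pi^2s(k^2-1)/2}\cos(\pi k\theta)\,dk .
\end{equation}
A direct bound and an integration by parts give
\begin{equation}\label{extbound}
|\sK_{12}|+|\sK_{21}|\le C/(s+|\theta|).
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{hyp}. Then $\mu$ and $\tilde\mu$ have continuous densities $\rho$ and $\tilde\rho$. There are sets $\cB$ and $\tilde\cB$, obtained from $\{\rho>0\}$ and $\{\tilde\rho>0\}$ by removing finitely many points, and none if $t_*=0$, with the following property.

Fix $k,l\ge0$ and compact sets $I\subset\cB$, $\tilde I\subset\tilde\cB$. There is a constant $C$ such that, for large $N$ and all $x_1,\dots,x_k\in I$ and $y_1,\dots,y_l\in\tilde I$, the normalized matrix \eqref{EM} is conjugate, by a positive diagonal matrix, to
\[
\begin{pmatrix}\sK_{11}&\sK_{12}\\ \sK_{21}&\sK_{22}\end{pmatrix}+\mathsf E,\qquad \max_{i,j}|\mathsf E_{ij}|\le \frac CN .
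\]
\end{theorem}

The removed points are those where the physical sheet of the spectral curve meets another sheet (Section \ref{largeN}). Since the theorem controls each entry, it also controls the connected functions where they are small. Put $\rho^{(c)}_{2,0}=N^{-2}R_{2,0}-\rho_N\otimes\rho_N$ and $\rho^{(c)}_{1,1}=N^{-2}R_{1,1}-\rho_N\otimes\tilde\rho_N$.

\begin{corollary}\label{cor}
Assume \eqref{hyp}. Uniformly for points in $I$ and $\tilde I$,
\begin{align}
\rho^{(c)}_{2,0}(x,x')&=-\rho_N(x)\rho_N(x')\Big(\frac{\sin\pi\theta}{\pi\theta}\Big)^2+O\Big(\frac1{N(1+|\theta|)}\Big),\label{r20}\\
\rho^{(c)}_{1,1}(x,y)&=-\rho_N(x)\tilde\rho_N(y)\,\sK_{12}\sK_{21}+O\Big(\frac1{N(s+|\theta|)}\Big),\label{r11}\\
N^{-k-l}\big(R_{k,l}-R_{k,0}R_{0,l}\big)&=O\big((Nt)^{-2}\big).\label{decouple}
\end{align}
If $t_*=0$ and $\theta=0$, then $\rho^{(c)}_{1,1}$ is positive and of exact order $(Nt)^{-2}$.
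\end{corollary}

\begin{proof}
Expand the determinants and use \eqref{extbound}, together with $s+|\theta|=O(N)$. The densities $\rho_N,\tilde\rho_N$ are bounded above and below on $I,\tilde I$, by \eqref{dens}. Every term of $R_{k,l}-R_{k,0}R_{0,l}$ contains at least two mixed entries. At $\theta=0$, both $\sK_{12}$ and $-\sK_{21}$ are positive and of exact order $1/s$, and $s=o(N)$ if $t_*=0$.
\end{proof}

We write $C,c$ for positive constants independent of $N$, and $\C_+$ for the open upper half plane. An index $n$ is \emph{near $N$} if $|n-N|$ is at most a fixed constant. A quantity is \emph{negligible} if it is $O(e^{-AN})$ for every $A$.

\subsection{Biorthogonal polynomials}

Let $g_t(x)=\sqrt{N/2\pi t}\;e^{-Nx^2/2t}$. There are unique monic polynomials $p_n,q_n$ of degree $n$, and numbers $h_n>0$, such that \cite{EMc}
\[
\iint p_n(x)e^{-NV(x)}\,g_t(x-y)\,q_m(y)e^{-NW(y)}\,dx\,dy=h_n\delta_{nm}.
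\]
Put $\gamma_n=h_n/h_{n-1}$ and
\[
\psi_n=p_ne^{-NV},\qquad \phi_n=q_ne^{-NW}/h_n,\qquad \chi_n=g_t*\phi_n,\qquad\tilde\chi_n=g_t*\psi_n .
\]
We regard $\psi,\tilde\chi$ as column vectors and $\phi,\chi$ as row vectors. If $\Pi$ is the projection on the indices $n<N$, the kernels are
\begin{equation}\label{kernels}
\begin{aligned}
K_{11}(x,x')&=\chi(x')\Pi\psi(x),& K_{12}(x,y)&=\phi(y)\Pi\psi(x),\\
K_{21}(y,x)&=\chi(x)\Pi\tilde\chi(y)-g_t(x-y),\quad& K_{22}(y,y')&=\phi(y')\Pi\tilde\chi(y).
\end{aligned}
\end{equation}
The same formulae, with the projection $\Pi_n$ on the first $n$ indices, describe $n\times n$ matrices with the weight \eqref{model}. We call this the model of size $n$. In it, $p_n(z)=\langle\det(z-M)\rangle$ \cite[Appendix 1]{E97}.

Define matrices $Q,P,\tilde Q$ by $x\psi=Q\psi$, $\psi'=-NP\psi$ and $\tilde Q=Q+tP$. Since $xg_t=-(t/N)g_t'$, biorthogonality and integration by parts give
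\begin{equation}\label{ops}
x\chi=\chi Q,\quad \chi'=N\chi P,\quad \phi'=N\phi P,\quad y\tilde\chi=\tilde Q\tilde\chi,\quad y\phi=\phi\tilde Q,\quad [P,Q]=1/N .
\end{equation}
Differentiating $p_ne^{-NV}$ and $q_me^{-NW}$, we obtain the equations of motion
\begin{equation}\label{motion}
\begin{gathered}
P_{nm}=V'(Q)_{nm}\quad(m\ge n),\qquad P_{nm}=-W'(\tilde Q)_{nm}\quad(m\le n),\\
P_{n,n-1}=V'(Q)_{n,n-1}-n/N .
\end{gathered}
\end{equation}
We have $Q_{n,n+1}=1$ and $Q_{nm}=0$ for $m>n+1$. Likewise $\tilde Q_{n,n-1}=\gamma_n$ and $\tilde Q_{nm}=0$ for $m<n-1$. Hence the three matrices are banded, and $Q_{nm}=0$ for $m<n-d$, where $d=\deg W'$.

A superscript $\circ$ refers to the \emph{exchanged model}, in which $V$ and $W$ are interchanged. Thus
\[
\psi_n^\circ=h_n\phi_n,\quad\chi^\circ_n=\frac{\tilde\chi_n}{h_n},\quad Q^\circ_{nm}=\frac{h_n}{h_m}\tilde Q_{mn},\quad \tilde Q^\circ_{nm}=\frac{h_n}{h_m}Q_{mn},\quad K^\circ_{11}(y,y')=K_{22}(y',y).
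\]

We also need the transform
\[
\mathcal Cf(z)=e^{NV(z)}\int_\R\frac{f(x)e^{-NV(x)}}{z-x}\,dx,\qquad z\in\C_+ .
\]
Put $\Xi_n=\mathcal C\chi_n$ and $\hat K(\cdot,y)=\mathcal C[K_{21}(y,\cdot)]$ for real $y$. By lowering the contour we see that these functions are entire, and on the real axis $\Im\mathcal Cf=-\pi f$. The transform commutes with multiplication by the variable and with differentiation, provided that $fe^{-NV}$ is orthogonal to the polynomials of degree less than $\deg V'$. This applies to $\chi_n$ for $n\ge\deg V'$. For large $N$ it applies to $K_{21}(y,\cdot)$, which is orthogonal to $\psi_0,\dots,\psi_{N-1}$.

The next two lemmas are proved in Appendices 1 and 2.

\begin{lemma}\label{zeros}
{\rm(a)} For real $(a,b)\ne(0,0)$, the functions $a\psi_{n+1}+b\psi_n$ and $a\Xi_{n+1}+b\Xi_n$ do not vanish in $\C_+$.

{\rm(b)} For real $a$ and $y$, each of the functions $K_{12}(\cdot,y)-a\psi_N$ and $\hat K(\cdot,y)-a\Xi_N$ vanishes at no more than one point of $\C_+$.
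\end{lemma}

\begin{lemma}\label{apriori}
For large $N$ the following hold, uniformly for bounded $t$ and $n\le7N/4$.

{\rm(a)} The means of $\|M\|^{2N}$ and $\|\tilde M\|^{2N}$ are at most $C^{2N}$. The zeros of $p_n$ lie in $[-C,C]$, and $p_n/p_{n+1}$ is the Stieltjes transform of a probability measure on this interval.

{\rm(b)} The entries in row $n$ of $Q,P,\tilde Q$ are bounded, and $cn/N\le\gamma_n\le C$. Moreover $Q_{n,n-1}=\gamma_n+O(t)$ and $Q_{n,n-k}=O(t)$ for $k\ge2$. If $n\ge N/4$, then $Q_{n,n-d}\ge ct$.

{\rm(c)} The functions $\psi_n,\phi_n$ are bounded by $e^{CN}$ on each horizontal strip, and $\Xi_n$ is bounded by $e^{CN}$ on each compact set.
\end{lemma}

It is enough to prove that every subsequence, with any choice of points $x_i,y_j$ depending on $N$, has a further subsequence along which the bound of Theorem \ref{main} holds. We therefore assume from now on that the points converge. We also assume that $Q_{N+i,N+j}$ and $P_{N+i,N+j}$ converge for all fixed $i,j$, to the entries of doubly infinite matrices $Q^\infty$ and $P^\infty$. The sets $\cB,\tilde\cB$ will not depend on this extraction.

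\subsection{Darboux--Christoffel formulae}

The matrices $A=[\Pi,Q]$ and $\tilde A=[\Pi,\tilde Q]$ have bounded entries, which vanish unless both indices are near $N$. By \eqref{ops}, $(z-z')K_{11}(z,z')=\chi(z')A\psi(z)$. Define
\[
R(z,z')=\Xi(z')A\psi(z).
\]
Then $R(z,z)=e^{NV(z)}\int K_{11}(z,x)\psi_0(x)\,dx$. It follows that
\begin{equation}\label{CD}
R(z,z)=1,\qquad K_{11}(x,x')=\frac{\Im R(x,x')}{\pi(x'-x)}\quad(x,x'\in\R).
\end{equation}
For the mixed kernels, \eqref{ops} gives differential equations, as in \cite{E97}:
\begin{equation}\label{CDmixed}
\begin{aligned}
\Big(z-y-\frac tN\partial_z\Big)K_{12}(z,y)&=\phi(y)\tilde A\psi(z),\\
\Big(z-y+\frac tN\partial_z\Big)\hat K(z,y)&=-\Xi(z)\tilde A\tilde\chi(y).
\end{aligned}
\end{equation}
To obtain the second, write the equation for $K_{21}(y,\cdot)$, note that the operator annihilates $g_t(z-y)$, and apply $\mathcal C$.

\subsection{The large $N$ limit}\label{largeN}

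The recurrence $Q\psi=z\psi$ has order $d+1$, but it degenerates to order $2$ when $t\to0$. Accordingly we put $r=d+1$ if $t_*>0$, and $r=2$ if $t_*=0$. The following lemma is proved in Appendix 3. For $t_*>0$ its systems are those of \cite{BEH}.

\begin{lemma}\label{system}
On any fixed disc centred at $0$, and for large $N$, there are a holomorphic $r\times r$ matrix $D_N$, a column $\Psi$ and a row $X$ such that
\begin{equation}\label{ODE}
\Psi'=-ND_N\Psi,\qquad X'=NXD_N,\qquad X\Psi=1 .
\end{equation}
Both $D_N$ and $\Psi$ are real on the real axis, and the following hold.

{\rm(a)} There is a holomorphic matrix $U$ with $r$ columns, whose rows $U_n$ are bounded for $n$ near $N$. Up to negligible errors, $\Psi=(\psi_{N-r+1},\dots,\psi_N)^T$, $X=\Xi AU$, and $\psi_n=U_n\Psi$ for $n$ near $N$.

{\rm(b)} The norms $|\Psi|$ and $|X|$ lie between $e^{-CN}$ and $e^{CN}$. For $n$ near $N$ we have $|\psi_n|\le C|\Psi|$ and $|\Xi_n|\le C|X|$.

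{\rm(c)} $D_N$ converges uniformly to a polynomial matrix $D$. If $t_*>0$, then $D(z)$ represents the action of $P^\infty$ both on the columns and on the rows annihilated by $Q^\infty-z$.
\end{lemma}

Write $\eta=\Im z$. By Lemma \ref{zeros}(a), each ratio $\psi_{n+1}/\psi_n$ or $\Xi_{n+1}/\Xi_n$ maps $\C_+$ into $\C_+$ or into $-\C_+$. By the Schwarz--Pick lemma, its logarithmic derivative is at most $1/\eta$ in modulus. Put
\[
\alpha=-\frac{\psi_N'}{N\psi_N},\qquad\beta=\frac{\Xi_N'}{N\Xi_N}.
\]
For $n$ near $N$ we thus have $-\psi_n'/N\psi_n=\alpha+O(1/N\eta)$ and $\Xi_n'/N\Xi_n=\beta+O(1/N\eta)$. We compare this with Lemma \ref{system} for $\eta\ge1/N$. It shows first that $\alpha$ and $\beta$ are bounded, and then that
\begin{equation}\label{approx}
|(D_N-\alpha)\Psi|\le\frac C{N\eta}|\Psi|,\qquad |X(D_N-\beta)|\le\frac C{N\eta}|X| .
\end{equation}

\paragraph{The spectral curve.}
Let $\omega(z)=\int d\mu(x)/(z-x)$, define $\tilde\omega$ in the same way, and put $\xi=V'-\omega$. The polynomial $p_N$ is the characteristic polynomial of the block $\Pi Q\Pi$. Since $Q$ is banded with bounded entries,
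\[
\tr(\Pi Q\Pi)^k=\tr\Pi Q^k+O(1)=N\int x^k\rho_N\,dx+O(1).
\]
So the zeros of $p_N$ have the limiting distribution $\mu$ (this argument is that of \cite{H}), and $\alpha\to\xi$ on $\C_+$. Now \eqref{approx} gives
\begin{equation}\label{curve}
\det\big(\xi(z)-D(z)\big)=0 .
\end{equation}
This equation is monic with polynomial coefficients. Therefore $\xi$ extends continuously to the real axis, and $\mu$ has the continuous density $\rho=\Im\xi/\pi$.

The equation \eqref{curve} is irreducible. If $r=2$, this holds because $\xi$ is not a polynomial. Suppose that $t_*>0$, and let $\Gamma$ be the curve $\det(y-z-t_*D(z))=0$. By Lemma \ref{system}(c), $\Gamma$ is the set of joint eigenvalues of $Q^\infty$ and $Q^\infty+t_*P^\infty$, whether they act on columns or on rows. So the exchanged model has the same curve, with the coordinates interchanged. It follows that each coordinate is bounded on $\Gamma$ where the other is, and that $\Gamma$ contains the graph
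\[
z=y+t_*\big(W'(y)-\tilde\omega(y)\big).
\]
Consider the compact Riemann surface of the component containing this graph. It has a point where $y$ has a simple pole and $z$ has a pole of order $d$. The function $y$ has another pole, since otherwise $z$ would be a polynomial in $y$. The function $z$ has a pole there too, so its degree is at least $d+1$. The equation of the component thus has degree at least $d+1$ in $y$, and it must be the whole determinant.

Hence \eqref{curve} is the minimal equation of $\xi$, and it depends only on $V$ and $\mu$. We define
\[
\cB=\{E\in\R:\ \rho(E)>0\ \text{and $\xi(E)$ is a simple eigenvalue of }D(E)\},
\]
and we define $\tilde\cB$ from the exchanged model. The discriminant is a non-zero polynomial, so only finitely many points of $\{\rho>0\}$ are removed. If $r=2$, none is removed, because a non-real eigenvalue of a real $2\times2$ matrix is simple.

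\paragraph{The wave functions.}
Fix $E\in\cB$ and put $\xi_0=\xi(E)$. Let $v_0,u_0$ be right and left eigenvectors of $D(E)$ for $\xi_0$, with $u_0v_0=1$. The next lemma is proved in Appendix 4.

\begin{lemma}\label{WKB}
For every $\epsilon>0$ there is a disc $\Omega$ centred at $E$ with the following property. For large $N$ there are holomorphic $S,v,u$ on $\Omega$, depending on $N$, such that $e^{-NS}v$ and $e^{NS}u$ solve the two systems \eqref{ODE}, and
\[
uv=1,\qquad |S'-\xi_0|+|v-v_0|+|u-u_0|\le\epsilon,\qquad S'(E)\to\xi_0 .
\]
\end{lemma}

We now show that these two solutions control $\Psi$ and $X$ down to the real axis.

\begin{proposition}\label{local}
The disc $\Omega$, the additive constant in $S$, and a constant $L$ can be chosen so that $S$ is bounded, $\Im S'\ge c$, and the following hold for large $N$.

{\rm(a)} On $\Omega\cap\{\eta\ge0\}$ we have $|\Psi|\le C|e^{-NS}|$ and $|X|\le C|e^{NS}|$.

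{\rm(b)} On $\Omega\cap\{\eta\ge L/N\}$ we have $\Im\alpha\ge c$ and $\Im\beta\ge c$.

{\rm(c)} For real $x,x'\in\Omega$ we have $R(x,x')=e^{N(S(x')-S(x))}\big(1+O(|x-x'|)\big)$.
\end{proposition}

\begin{proof}
Take $\epsilon$ small in terms of $D(E)$, then $\Omega$ small and $L$ large. By \eqref{approx}, $\alpha$ and $\beta$ are within $\epsilon$ of the spectrum of $D(E)$ on the connected set $\Omega_L=\Omega\cap\{\eta\ge L/N\}$. Each of them therefore stays near a single eigenvalue. For $\alpha$ this eigenvalue is $\xi_0$, since $\alpha\to\xi$.

Suppose that $\beta$ stays near an eigenvalue $\xi_1\ne\xi_0$ for infinitely many $N$. Fix a closed disc in $\Omega\cap\C_+$. On it, for $m,n$ near $N$,
\[
N^{-1}(\log\Xi_m\psi_n)'=\xi_1-\xi_0+O(\epsilon).
\]
Since $R(z,z)=1$, one of these products has modulus at least $c$ at the centre. It is then exponentially large at another point of the disc. On the other hand, orthogonality gives $\Xi_m\psi_m(z)=\int\psi_m\chi_m\,dx/(z-x)$. Here $\psi_m\chi_m$ is the difference of the one point intensities of the models of sizes $m+1$ and $m$, so its $L^1$ norm is at most $2m+1$. The ratio $\psi_n/\psi_m$ is bounded on the disc by Lemma \ref{apriori}(a). Thus all the products are $O(N)$, a contradiction. This proves (b).

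As $\xi_0$ is simple, \eqref{approx} now shows that on $\Omega_L$ the vectors $\Psi$ and $X$ are nearly parallel to $v_0$ and $u_0$. Hence $|u\Psi|\ge c|\Psi|$ and $|Xv|\ge c|X|$ there. By \eqref{ODE}, the quantities $e^{NS}u\Psi$ and $b=e^{-NS}Xv$ are constants. We make the first equal to $1$ by adding a constant to $S$. By Lemma \ref{system}(b) this can be done with $S$ bounded. The vectors
\[
\cY=e^{NS}\Psi,\qquad\cX=e^{-NS}X/b
\]
are then bounded on $\Omega_L$, and $u\cY=\cX v=1$. With $G=D_N-S'$, they satisfy $\cY'=-NG\cY$ and $\cX'=N\cX G$, as do $v$ and $u$. Gronwall's lemma over a distance $L/N$ shows that they are bounded down to the real axis, in a slightly smaller disc.

The difference $f=\cY-v$ satisfies $uf=0$. This implies $|Gf|\ge c|f|$, that is, $|f|\le C|f'|/N$. By Cauchy's estimate, $|f(z)|$ is at most half the maximum of $|f|$ on the circle of radius $2C/N$ about $z$. We iterate this inequality, and argue in the same way for $\cX-u$. In the upper half of a smaller disc we get
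\begin{equation}\label{layer}
|\cY-v|+|\cX-u|\le Ce^{-cN\eta}.
\end{equation}
In particular $1/b=\cX\cY\to1$, which proves (a).

For (c), put $\sigma=x'-x$ and $H(z)=\cX(z+\sigma)\cY(z)-u(z+\sigma)v(z)$. With $\Delta=G(z+\sigma)-G(z)=O(\sigma)$, the bound \eqref{layer} gives
\[
H'(z)=N\big[\cX(z+\sigma)\,\Delta\,\cY(z)-u(z+\sigma)\,\Delta\,v(z)\big]=O\big(N|\sigma|e^{-cN\eta}\big).
\]
Hence $H(x)=H(x+i\delta)+O(\sigma)$ for a small fixed $\delta>0$, when $x,x'$ are close enough to $E$. At height $\delta$ the four vectors have bounded derivatives, so $H(x+i\delta)=1/b-1+O(\sigma)$. Since $u(x')v(x)=1+O(\sigma)$, we obtain
\[
X(x')\Psi(x)=e^{N(S(x')-S(x))}\big(1+O(\sigma)\big).
\]
Finally, by Lemma \ref{system}(a),
\[
R(z,z')=X(z')\Psi(z)+\Xi(z')A\big(U(z)-U(z')\big)\Psi(z)+\text{negligible}.
\]
The second term has relative size $O(\sigma)$, by (a). The third is holomorphic and vanishes on the diagonal, so it remains negligible after division by $z-z'$.
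\end{proof}

\subsection{Correlation functions of one spectrum}\label{same}

This subsection applies to every $t_*\ge0$. Around the distinct limits of the $x_i$, choose discs as in Proposition \ref{local}, with disjoint closures. On each of them put $w(x)=e^{-N\Re S(x)}$. For $x,x'$ in the same disc, \eqref{CD} and Proposition \ref{local}(c) give
\[
\frac{w(x')}{w(x)}K_{11}(x,x')=\frac{\sin\big(N\Im(S(x)-S(x'))\big)}{\pi(x-x')}+O(1).
\]
Letting $x'\to x$, and then integrating, we find
\begin{equation}\label{dens}
\rho_N=\frac{\Im S'}\pi+O\Big(\frac1N\Big),\qquad F_N(x)-F_N(x')=\frac N\pi\Im\big(S(x)-S(x')\big)+O(|x-x'|).
\end{equation}
The argument of the sine may therefore be replaced by $\pi\theta$. Moreover
\[
\theta=N\sqrt{\rho_N(x)\rho_N(x')}\,(x-x')\big(1+O(|x-x'|+1/N)\big),
\]
so that
\begin{equation}\label{K11}
\frac{w(x')}{w(x)}K_{11}(x,x')=N\sqrt{\rho_N(x)\rho_N(x')}\;\frac{\sin\pi\theta}{\pi\theta}+O(1).
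\end{equation}
If $x$ and $x'$ lie in different discs, the left side is $O(1)$ by \eqref{CD} and Proposition \ref{local}(a). In that case $|\theta|\ge cN$, and \eqref{K11} holds again. This proves Theorem \ref{main} for the block $K_{11}$.

The exchanged model gives the same formula for $K_{22}$, with $w$ replaced by $\tilde w=h_Ne^{N\Re S^\circ}$. It also gives, for $n$ near $N$ and real $y$ in its discs,
\begin{equation}\label{tildebounds}
|\phi_n(y)|\le C/\tilde w(y),\qquad|\tilde\chi_n(y)|\le C\tilde w(y).
\end{equation}

\subsection{Mixed correlation functions}

Suppose that $t_*>0$. Then $s\ge cN$, so $\sK_{12}$ and $\sK_{21}$ are $O(1/N)$. It remains to prove that
\begin{equation}\label{mixedbound}
|K_{12}(x,y)|\le C\,w(x)/\tilde w(y),\qquad|K_{21}(y,x)|\le C\,\tilde w(y)/w(x).
\end{equation}
The right sides of \eqref{CDmixed} have exactly these sizes. We have to exclude a large solution of the homogeneous equations, and we do so with Lemma \ref{zeros}(b).

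Assume that $|K_{12}(x,y)|\,\tilde w(y)/w(x)\to\infty$ along a subsequence. Fix a large $L'>L$, and consider the half disc $|z-x|\le L'/N$, $\eta\ge0$. On it, the right side of the first equation \eqref{CDmixed} is $o(|K_{12}(x,y)|)$, by Proposition \ref{local}(a) and \eqref{tildebounds}. Solving the equation from the point $x$, we get
\[
\frac{K_{12}(z,y)}{K_{12}(x,y)}=e^{N(z-x)(x-y)/t}+o(1),\qquad\frac{\partial_zK_{12}}{NK_{12}}=\frac{x-y}t+o(1).
\]
The part of the half disc where $\eta\ge L/N$ contains a disc of radius $(L'-L)/2N$. On this disc the function $f=\log(K_{12}(\cdot,y)/\psi_N)$ is holomorphic. Since $(x-y)/t$ is real, Proposition \ref{local}(b) gives
\[
\Im f'=N\big(\Im\alpha+o(1)\big)\ge cN,
\]
with $c$ independent of $L'$. Thus $|f(z)-f(z')|\ge cN|z-z'|$, and the image of $f$ contains a disc of radius $c(L'-L)/2$. For large $L'$, this disc contains two points $a+2\pi ij$ and $a+2\pi i(j+1)$, with $a$ real and $j$ an integer. Then $K_{12}(\cdot,y)-e^a\psi_N$ vanishes at two points of $\C_+$, which contradicts Lemma \ref{zeros}(b).

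The same argument applies to $f=-\log(\hat K(\cdot,y)/\Xi_N)$, with the second equation \eqref{CDmixed} and with $\beta$ in place of $\alpha$. It gives $|\hat K(x,y)|\le C\tilde w(y)/w(x)$. Since $\Im\hat K(x,y)=-\pi K_{21}(y,x)$, this proves \eqref{mixedbound}, and hence Theorem \ref{main} for $t_*>0$.

\section{The strongly coupled 2-matrix model}

We now suppose that $t_*=0$. In this case both mean densities converge to the equilibrium measure of the one-matrix model with potential $V+W$. To see this, note that the law of $M$ is proportional to
\[
e^{-N\tr V(M)}\big\langle e^{-N\tr W(M+\sqrt tH)}\big\rangle_H ,
\]
where $H$ has the gaussian weight $e^{-N\tr H^2/2}$. For bounded $\|M\|$, the average equals $e^{-N\tr W(M)+O(tN^2)}$. The lower bound is Jensen's inequality, and the upper bound follows from the convexity of $\tr W(M)+C\tr M^2$. The norm is bounded with probability tending to $1$, by Lemma \ref{apriori}(a). In the one-matrix model, the spectral measure leaves a given neighbourhood of the equilibrium measure with probability at most $e^{-cN^2}$ \cite[Theorem 2.6.1]{AGZ}. The claim follows for $M$, and by symmetry for $\tilde M$.

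Thus $\cB=\tilde\cB=\{\rho>0\}$, and on this set the saddle point equation gives
\[
\xi=\tfrac12(V'-W')+i\pi\rho .
\]
We shall obtain the three remaining kernels from $K_{11}$ by the heat flow. For this we need $K_{11}$ at complex arguments.

\subsection{The kernel in the complex domain}

Write $\bar f(z)=\overline{f(\bar z)}$. A \emph{regular term} is a function $e^{N(T_2(z')-T_1(z))}a(z,z')$, where $a$ is bounded and holomorphic, and each $T_i$ is the function $S$ or $\bar S$ of the disc containing its argument. We claim that, for $z,z'$ in one slightly reduced disc $\Omega$,
\begin{equation}\label{complex}
\begin{gathered}
K_{11}=K_{\rm main}+\text{regular terms},\\
K_{\rm main}(z,z')=\frac{e^{N(S(z')-S(z))}-e^{N(\bar S(z')-\bar S(z))}}{2\pi i\,(z'-z)} .
\end{gathered}
\end{equation}
For $z,z'$ in different discs, we claim that $K_{11}$ is a sum of regular terms.

Since $r=2$, the solutions of Lemma \ref{WKB} and their conjugates are bases of solutions. Hence
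\[
\Psi=a_1e^{-NS}v+a_2e^{-N\bar S}\bar v,\qquad X=b_1e^{NS}u+b_2e^{N\bar S}\bar u .
\]
The four constants are bounded, by Proposition \ref{local}(a) at $z=E$. Since $\Im S'>0$, we have $|e^{N\bar S}|\le|e^{NS}|$ for $\eta\le0$. So $e^{-NS}X$ is bounded on the whole disc, and so is $e^{-NS}\Xi_n$ for $n$ near $N$. Therefore
\[
R(z,z')=e^{NS(z')}\big[e^{-NS(z)}A_1(z,z')+e^{-N\bar S(z)}A_2(z,z')\big],
\]
with $A_1,A_2$ bounded and holomorphic. By \eqref{CD}, $K_{11}=(R-\bar R)/2\pi i(z'-z)$, which settles the case of different discs. In a single disc, the identity $R(z,z)=1$ reads
\[
e^{-NS(z)}\big(1-A_1(z,z)\big)-e^{-N\bar S(z)}A_2(z,z)=0 .
\]
After adding this expression to the bracket, we may assume that $A_1(z,z)=1$ and $A_2(z,z)=0$. Division by $z'-z$ then gives \eqref{complex}.

\subsection{Heat flow, densities and currents}

Choose $\delta>0$ so that $\Omega$ contains the disc of radius $4\delta$ about $E$. For complex $y$ with $|y-E|\le\delta$, and for $0<\tau\le t$, put
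\[
\cH^+_\tau f(y)=\int_{-\delta}^\delta g_\tau(\sigma)f(y+\sigma)\,d\sigma,\qquad
\cH^-_\tau f(y)=\int_{-\delta}^\delta g_\tau(\sigma)f(y+i\sigma)\,d\sigma .
\]
If $T$ is bounded and holomorphic on $\Omega$, let $z_y=y+O(\tau)$ be the solution of $y=z_y+\tau T'(z_y)$, and put $T_\tau(y)=T(z_y)+(y-z_y)^2/2\tau$. Then
\begin{equation}\label{HJ}
T_\tau'(y)=T'(z_y),\qquad\partial_\tau T_\tau=-\tfrac12(T'_\tau)^2,
\end{equation}
and
\begin{equation}\label{saddle}
T(z_y+\sigma)+\frac{(z_y+\sigma-y)^2}{2\tau}=T_\tau(y)+\frac{\sigma^2}{2\tau}+\sigma^2b(\sigma),
\end{equation}
where $b$ is bounded and holomorphic, with $b(0)=T''(z_y)/2$. The following lemma is proved in Appendix 5.

\begin{lemma}\label{heat}
The following hold uniformly in $y$ and $\tau$.

{\rm(a)} If $f$ is entire and bounded by $e^{CN}$ on $|\Im z|\le2\delta$, then $g_\tau*f=\cH_\tau^+f$ and $f=\cH^-_\tau(g_\tau*f)$, up to negligible errors.

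{\rm(b)} If $T$ and $a$ are bounded and holomorphic on $\Omega$, then
\[
\cH_\tau^\pm\big[e^{\mp NT}a\big](y)=e^{\mp NT_\tau(y)}\Big(\frac{a(z_y)}{\sqrt{1+\tau T''(z_y)}}+O(1/N)\Big).
\]
\end{lemma}

The kernel
\[
K^\tau(z,z')=\sum_{n<N}(g_\tau*\psi_n)(z)\,(g_{t-\tau}*\phi_n)(z')
\]
equals $K_{11}$ at $\tau=0$ and $K_{22}$ at $\tau=t$. Up to a negligible error, it is obtained from $K_{11}$ by applying $\cH^+_\tau$ in $z$ and $\cH^-_\tau$ in $z'$. Define its current by $j_\tau(x)=\frac1{2N}(\partial_{z'}-\partial_z)K^\tau(x,x)$. We claim that, for real $x$ close to $E$ and $0\le\tau\le t$,
\begin{equation}\label{current}
K^\tau(x,x)=\frac N\pi\Im S_\tau'(x)+O(1),\qquad j_\tau(x)=\frac N{2\pi}\Im\big(S'_\tau(x)^2\big)+O(1).
\end{equation}
The regular terms contribute $O(1)$ to both quantities, by Lemma \ref{heat}(b). For the main term put $S^\lambda=\lambda S+(1-\lambda)\bar S$, and write
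\[
K_{\rm main}(z,z')=\frac N{2\pi i}\int_0^1\frac{(S-\bar S)(z')-(S-\bar S)(z)}{z'-z}\;e^{N(S^\lambda(z')-S^\lambda(z))}\,d\lambda .
\]
Apply Lemma \ref{heat}(b) with $T=S^\lambda$ in both variables. The phase $S^\lambda$ becomes $S^\lambda_\tau$. The new amplitude is bounded and holomorphic, and its value on the diagonal is
\[
\frac{(S-\bar S)'(z_x)}{1+\tau(S^\lambda)''(z_x)}+O(1/N)=\partial_\lambda\xi^\lambda+O(1/N),\qquad\text{where }\xi^\lambda=(S^\lambda_\tau)'(x).
\]
The equality follows by differentiating $\xi^\lambda=(S^\lambda)'(x-\tau\xi^\lambda)$. Up to $O(1)$, the density is therefore $\frac N{2\pi i}\int_0^1\partial_\lambda\xi^\lambda\,d\lambda$, and the current is $\frac N{2\pi i}\int_0^1\xi^\lambda\partial_\lambda\xi^\lambda\,d\lambda$. This proves \eqref{current}.

We draw two consequences. First, the heat equation gives $\partial_\tau K^\tau(x,x)=-\partial_xj_\tau(x)$. Integrating, and using \eqref{HJ} and \eqref{current}, we find the shift between the two unfoldings:
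\begin{equation}\label{shift}
\tilde F_N(x)-F_N(x)=-\int_0^tj_\tau(x)\,d\tau=\frac N\pi\Im\big(S_t(x)-S(x)\big)+O(t).
\end{equation}

Secondly, $j_t(x)/K^t(x,x)=\Re S_t'(x)+O(1/N)$. The exchanged model at $\tau=0$ has the same density and the opposite current. So $N\Re(S_t+S^\circ)$ has a bounded derivative on the real axis near $E$. The formula for $K_{22}$ in Section \ref{same} therefore remains true near $E$ if we redefine
\[
\tilde w(y)=e^{-N\Re S_t(y)},
\]
because $\tilde w(y')/\tilde w(y)$ changes only by a factor $1+O(|y-y'|)$. It also remains true for $y,y'$ in different discs, since only regular terms occur there. We use this $\tilde w$ from now on.

\subsection{Mixed correlation functions}

By Lemma \ref{heat}(a), up to negligible errors,
\[
K_{21}(y,x)=\cH_t^+[K_{11}(\cdot,x)](y)-g_t(x-y),\qquad K_{12}(x,y)=\cH^-_t[K_{11}(x,\cdot)](y).
\]
The contributions of the regular terms obey the bounds \eqref{mixedbound}. If $x$ and $y$ have different limits, then $g_t(x-y)$ is negligible and $|\theta|\ge cN$, so the theorem holds for this pair.

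Let now $x$ and $y$ be close to the same point $E$. With $T=S$ and $\tau=t$, put
\[
\xi_y=S'(z_y),\qquad\zeta=x-z_y=x-y+t\xi_y,\qquad\theta_0=\frac N\pi\Im\big(S(x)-S_t(y)\big).
\]
We have $\Im\zeta\ge ct$. The modulus $|\zeta|$ is of exact order $|x-y|+t$, so it is at least $c/N$. The equation $\zeta=0$ is the complex curve of \cite{E97}.

In the contour deformations below, the pieces joining the ends of the contours are negligible, because the gaussian factor is at most $e^{-cN/t}$ on them.

For $K_{21}$ we integrate $g_t(z-y)K_{\rm main}(z,x)$, which is regular at $z=x$. We first move the segment down to $z_y+[-\delta,\delta]$. We then separate the two terms of $K_{\rm main}$, and move the second up to $\bar z_y+[-\delta,\delta]$. It crosses the pole $z=x$ and produces $g_t(x-y)$, which cancels the last term of $K_{21}$. The two remaining integrals are complex conjugates. By \eqref{saddle},
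\[
\frac{w(x)}{\tilde w(y)}K_{21}(y,x)=2\Re\Big[\frac{e^{i\pi\theta_0}}{2\pi i}\int_{-\delta}^{\delta}\frac{g_t(\sigma)\,e^{-N\sigma^2b(\sigma)}}{\zeta-\sigma}\,d\sigma\Big]+O(1).
\]

For $K_{12}$ we may assume, by continuity, that $\Re\zeta\ne0$. Let $\pm$ be its sign. We move the vertical segment to the vertical line through $z_y$ and $\bar z_y$, and separate the two terms, which are again conjugate. In the first term we put $z=z_y+i\sigma$, and rotate $\sigma$ to the line $\mathcal L=e^{\pm i\pi/8}\R$. No pole is crossed, and $|i\sigma-\zeta|\ge c|\zeta|$ on $\mathcal L$. We obtain
\[
\frac{\tilde w(y)}{w(x)}K_{12}(x,y)=2\Re\Big[\frac{e^{-i\pi\theta_0}}{2\pi i}\int_{\mathcal L,\,|\sigma|\le\delta}\frac{g_t(\sigma)\,e^{-N\sigma^2b(i\sigma)}}{i\sigma-\zeta}\,d\sigma\Big]+O(1).
\]

In both integrals the denominator has modulus at least $ct$, while
\[
\int|g_t(\sigma)|\,\big|e^{-N\sigma^2b}-1\big|\,|d\sigma|\le C\int|g_t(\sigma)|\,N|\sigma|^2e^{CN|\sigma|^2}\,|d\sigma|=O(t).
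\]
We may thus replace $b$ by $0$ and extend the contours to infinity. This gives
\begin{equation}\label{mixedG}
\begin{aligned}
\frac{w(x)}{\tilde w(y)}K_{21}(y,x)&=2\Re\big[e^{i\pi\theta_0}G_{21}(\zeta)\big]+O(1),\\
\frac{\tilde w(y)}{w(x)}K_{12}(x,y)&=2\Re\big[e^{-i\pi\theta_0}G_{12}(\zeta)\big]+O(1),
\end{aligned}
\end{equation}
where
\begin{equation}\label{G}
\begin{aligned}
G_{21}(\zeta)&=\frac1{2\pi i}\int_\R\frac{g_t(\sigma)\,d\sigma}{\zeta-\sigma}=-\frac1{2\pi}\int_0^\infty e^{i\kappa\zeta-t\kappa^2/2N}d\kappa,\\
G_{12}(\zeta)&=\frac1{2\pi i}\int_{\mathcal L}\frac{g_t(\sigma)\,d\sigma}{i\sigma-\zeta}=\mp\frac1{2\pi i}\int_0^\infty e^{\mp\kappa\zeta-t\kappa^2/2N}d\kappa .
\end{aligned}
\end{equation}
With the sign fixed, the last expressions are entire functions. They are $O(1/|\zeta|)$ on a disc of radius $c|\zeta|$ about $\zeta$. For $G_{12}$ this is clear from the integral over $\mathcal L$. For $G_{21}$ it follows by rotating $\R$ to $e^{\mp i\pi/8}\R$. Their derivatives are therefore $O(|\zeta|^{-2})$ on a disc of half that radius.

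It remains to pass to the variables $\theta=F_N(x)-\tilde F_N(y)$ and $s$. By \eqref{dens} and \eqref{shift}, $\theta=\theta_0+O(|\zeta|)$. Taylor's formula at $z_y$ gives
\[
S(x)-S_t(y)=\xi_y\zeta-\tfrac t2\xi_y^2+O(|\zeta|^2).
\]
Since $\Im\zeta=t\Im\xi_y$, the imaginary part of this expression is $\Im\xi_y\,\Re\zeta+O(|\zeta|^2)$. By \eqref{current}, the number $\varrho=\sqrt{\rho_N(x)\tilde\rho_N(y)}$ equals $\Im\xi_y/\pi+O(|\zeta|)$. Hence
\[
\zeta_*:=\frac\theta{N\varrho}+i\pi\varrho t=\zeta+O(|\zeta|^2).
\]
So we may replace $(\theta_0,\zeta)$ by $(\theta,\zeta_*)$ in \eqref{mixedG}, at the cost of another error $O(1)$.

Finally, substitute $k=1+\kappa/\pi N\varrho$ in $G_{21}$, and $k=1\mp i\kappa/\pi N\varrho$ in $G_{12}$. As $s=Nt\varrho^2$, we get
\begin{align*}
2e^{i\pi\theta}G_{21}(\zeta_*)&=-N\varrho\int_1^\infty e^{i\pi k\theta-\pi^2s(k^2-1)/2}\,dk,\\
2e^{-i\pi\theta}G_{12}(\zeta_*)&=N\varrho\int_{\mp i\infty}^1e^{-i\pi k\theta+\pi^2s(k^2-1)/2}\,dk .
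\end{align*}
In the second integral, follow the imaginary axis to $0$ and then the segment $[0,1]$. The first part is purely imaginary. The real parts of the two expressions are thus $N\varrho\,\sK_{21}$ and $N\varrho\,\sK_{12}$. The normalization divides by $N\varrho$, and the proof of Theorem \ref{main} is complete. \qed

\subsection{Smoothed correlations}

For one spectrum, \eqref{r20} and \eqref{dens} give, on a compact interval of $\cB$ and for every $t_*\ge0$,
\[
\rho^{(c)}_{2,0}(x,x')=-\frac{1-\cos2\pi\theta+O(|x-x'|)}{2\pi^2N^2(x-x')^2}.
\]
The non-oscillating part is therefore universal in the whole range $1/N\ll|x-x'|\ll1$. For the mixed function, we smooth with test functions at a scale $\ell$.

\begin{corollary}
Assume \eqref{hyp}. Let $E\in\cB$ and $\tilde E\in\tilde\cB$, let $f,\tilde f$ be real $C^1$ functions with compact support, and let $\ell\to0$. Denote by $\mathrm{Cov}$ the covariance of $\tr f((M-E)/\ell)$ and $\tr\tilde f((\tilde M-\tilde E)/\ell)$. Then $\mathrm{Cov}=O(\ell^2/t^2)$. If $\tilde E=E$, $N\ell\to\infty$ and $t/\ell\to\tau\in(0,\infty)$, then
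\[
\mathrm{Cov}\longrightarrow-\frac1{2\pi^2}\Re\iint\frac{f(a)\tilde f(b)}{(a-b+\tau\xi(E))^2}\,da\,db .
\]
\end{corollary}

\begin{proof}
The covariance is the integral of the two test functions against $N^2\rho^{(c)}_{1,1}=-K_{12}K_{21}$. This function is $O(t^{-2})$ by \eqref{decouple}, which proves the first statement. In the second regime $\zeta\to0$, and the width $\sqrt{t/N}$ of $g_t$ is $o(|\zeta|)$. By \eqref{G}, both $G_{21}$ and $-G_{12}$ are then $(1+o(1))/2\pi i\zeta$. So \eqref{mixedG} gives
\[
-K_{12}K_{21}=\frac1{2\pi^2}\Big(\frac{\cos2\pi\theta_0}{|\zeta|^2}-\Re\frac1{\zeta^2}\Big)+o(\ell^{-2}).
\]
An integration by parts in $x$ shows that the oscillating term contributes $O(1/N\ell)$. For $x=E+\ell a$ and $y=E+\ell b$, we have $\zeta/\ell\to a-b+\tau\xi(E)$.
\end{proof}

\subsection{Conclusions}

Under the assumptions of Theorem \ref{main}, the joint bulk correlations depend on the potentials and on the coupling only through the unfolded distances $\theta$ and the time lag $s$, up to $O(1/N)$. When $Nt$ stays bounded, the two spectra look locally like Dyson's process at two nearby times. When $Nt\to\infty$ and $t\to0$, they are independent on the scale of the spacing, but still correlated on the scale $t$. At fixed $t$, the mixed connected function is $O(N^{-2})$, as predicted in \cite{E97}.

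The error $O(1/N)$ cannot be replaced by $o(1/N)$, even for gaussian potentials. Otherwise the smoothed limit of $N^2\rho^{(c)}_{2,0}$ at macroscopic distance would be $-\rho(x)\rho(x')/2\pi^2(\int_x^{x'}\rho)^2$. This expression vanishes as $x$ approaches an edge, whereas the known gaussian function \cite{BZ} diverges there.

We have bounded this non-universal macroscopic term, but we have not computed it. We have not treated the edges of the spectrum, the regime $Nt\to0$, or the finitely many points removed when $t_*>0$.

\app{1}{Sign changes and non-real zeros.}

We prove Lemma \ref{zeros}. For the polynomials, part (a) expresses the reality \cite{EMc} and the interlacing \cite{DGK} of their zeros. The way of counting the zeros of Cauchy transforms comes from the theory of Nikishin systems \cite{NS}. We use two facts.

(i) Convolution with a gaussian does not increase the number of sign changes \cite{K}.

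(ii) Let $f\not\equiv0$ be real and continuous, and orthogonal to the polynomials of degree less than $m$ for a positive weight. Suppose that its Cauchy transform for this weight vanishes at $j\ge0$ distinct points $z_i\in\C_+$. Then $f$ has at least $m+2j$ sign changes. Indeed, by partial fractions, $f/\prod_i|x-z_i|^2$ is orthogonal to all polynomials of degree less than $m+2j$.

Let $f=a\psi_{n+1}+b\psi_n$. Then $g_t*f$ is orthogonal to $\phi_0,\dots,\phi_{n-1}$, so $f$ has at least $n$ sign changes. As $fe^{NV}$ is a real polynomial of degree at most $n+1$, all its zeros are real. Next, $a\chi_{n+1}+b\chi_n$ has at most $n+1$ sign changes by (i), and it is orthogonal to $\psi_0,\dots,\psi_{n-1}$. So (ii) forces $j=0$. This proves (a).

Let $f=K_{12}(\cdot,y)-a\psi_N$. It is not identically zero, because $\phi_0(y)\ne0$. For every polynomial $q$ of degree less than $N$,
\[
\int(g_t*f)\,q\,e^{-NW}=q(y)e^{-NW(y)} .
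\]
Hence $(\cdot-y)(g_t*f)$ is orthogonal to the polynomials of degree less than $N-1$. It follows that $g_t*f$, and so $f$, has at least $N-2$ sign changes. The polynomial $fe^{NV}$ has degree at most $N$, so it has at most one zero in $\C_+$.

Finally, $K_{21}(y,\cdot)-a\chi_N=g_t*(qe^{-NW}-\delta_y)$ with $\deg q\le N$, and this function is not identically zero. Approximating $\delta_y$ by a narrow box and using (i), we see that it has at most $N+2$ sign changes. It is orthogonal to $\psi_0,\dots,\psi_{N-1}$, so (ii) gives $j\le1$. \qed

\app{2}{Bounds that are uniform in the coupling.}

We prove Lemma \ref{apriori}.

\emph{Norms.} We use the loop equations; for this way of confining matrix models see \cite{GM}. Consider the model of size $n\le2N$. For even $a$, put $m_a=N^{-1}\tr(M^a+\tilde M^a)$. Let $2\le a\le2N$ and $p=2N/a$, and integrate by parts along the vector field $m_a^{p-1}(M^{a-1},\tilde M^{a-1})$.

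The coupling contributes a term of favourable sign. Indeed, if $e_i,\tilde e_j$ are the eigenvectors and $x_i,y_j$ the eigenvalues, then
\[
\tr(M-\tilde M)(M^{a-1}-\tilde M^{a-1})=\sum_{i,j}|e_i^*\tilde e_j|^2(x_i-y_j)(x_i^{a-1}-y_j^{a-1})\ge0 .
\]
Since $xV'(x)$ and $xW'(x)$ are at least $cx^2-C$, we obtain
\begin{multline*}
N^2\big\langle m_a^{p-1}(c\,m_a-C\,m_{a-2})\big\rangle\le(p-1)a\,\big\langle m_a^{p-2}m_{2a-2}\big\rangle\\
+\Big\langle m_a^{p-1}\sum_{b+b'=a-2}\big(\tr M^b\tr M^{b'}+\tr\tilde M^b\tr\tilde M^{b'}\big)\Big\rangle .
\end{multline*}
We have $(p-1)a\le2N$ and $m_{2a-2}\le Nm_am_{a-2}$. For odd $b,b'$ we use $2|x^by^{b'}|\le x^{b-1}y^{b'+1}+x^{b+1}y^{b'-1}$. Let $\nu_a$ be the $L^{2N/a}$ norm of $m_a$, and put $\nu_0=4\ge m_0$. H\"older's inequality gives
\[
\nu_a\le C\sum_{b+b'=a-2,\ b\text{ even}}\nu_b\,\nu_{b'} .
\]
Comparison with the Catalan numbers gives $\nu_a\le C^a$. Taking $a=2N$, we find $\langle\|M\|^{2N}\rangle\le C_0^{2N}$, and the same bound for $\tilde M$.

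\emph{Zeros.} The zeros of $p_n$ are real by Lemma \ref{zeros}. For real $z$ with $|z|\ge8C_0$, write $p_n(z)/z^n=\langle\prod_i(1-x_i/z)\rangle$. The product is at least $4^{-N}$ on the event $\|M\|\le2C_0$, which has probability at least $3/4$. It is always at least $-(2\|M\|/|z|)^{2N}$, whose mean is at least $-16^{-N}$. So $p_n(z)\ne0$.

By Lemma \ref{zeros}(a), the ratio $p_n/p_{n+1}$ is never real on $\C_+$, and it behaves like $1/z$ at infinity. For $n<2N$ it is therefore the Stieltjes transform of a probability measure on $[-8C_0,8C_0]$. This proves (a).

\emph{Recursion coefficients.} We follow \cite{AKLR}. The ratios $p_n/p_{n+1}$ are bounded above and below on the circle $|z|=16C_0$, and
\[
Q_{n,n-k}=\frac1{2\pi i}\oint\frac{zp_n-p_{n+1}-\sum_{0\le j<k}Q_{n,n-j}\,p_{n-j}}{p_{n-k+1}}\,dz .
\]
By induction on $k\le d$, the entries of $Q$ in the rows $n<2N$ are bounded. The same holds for $Q^\circ$.

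In the model of size $n$, formula \eqref{EM} shows that the covariance of $\tr M$ and $\tr\tilde M$ is $\tr\Pi_nQ(1-\Pi_n)\tilde Q=\gamma_n$. In the same way, the two variances are $Q_{n,n-1}$ and $Q^\circ_{n,n-1}$. Hence $\gamma_n\le C$.

For $m<n$, the equations \eqref{motion} read
\[
P_{nm}=-\frac{h_n}{h_m}W'(Q^\circ)_{mn},\qquad Q_{nm}=\frac{h_n}{h_m}\big(Q^\circ+tW'(Q^\circ)\big)_{mn}.
\]
For $m\ge n$ we have $P_{nm}=V'(Q)_{nm}$. Thus $P$ and $\tilde Q$ have bounded entries, and the stated expansions of $Q_{n,n-k}$ hold. These formulae also show that $P_{n,n-1}$, and every $Q_{ij}$ with $j<n\le i$, is $O(\gamma_n)$. Every monomial of $V'(Q)_{n,n-1}$ contains such an entry of $Q$. Therefore
\[
n/N=V'(Q)_{n,n-1}-P_{n,n-1}\le C\gamma_n .
\]
Lastly, $W'(Q^\circ)_{n-d,n}$ is the leading coefficient of $W'$, so $Q_{n,n-d}\ge ct\,h_n/h_{n-d}$. This proves (b).

\emph{Sizes.} Restricting the integral that defines $h_0$ to $|x|\le1$, $|x-y|\le1$ gives $h_0\ge e^{-CN}$. Hence $h_n\ge h_0c^nn!/N^n\ge e^{-CN}$. Together with $|p_n(z)|,|q_n(z)|\le(|z|+C)^n$, this bounds $\psi_n$ and $\phi_n$ on horizontal strips. Their gaussian convolutions obey the same bounds. The bound on $\Xi_n$ follows by lowering the contour. \qed

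\app{3}{Reduction to a finite differential system.}

We prove Lemma \ref{system}. In both cases, the columns of $U$ will solve $(Q-z)U=0$ near $N$, and the rows $N-r+1,\dots,N$ of $U$ will form the identity matrix. We define $D_N$ to be the same rows of $PU$. We shall show that, for indices near $N$ and up to negligible errors,
\begin{equation}\label{A3}\tag{A}
\psi=U\Psi,\qquad PU+U'/N=UD_N,\qquad|\Xi_n|\le C|X|,
\end{equation}
where for the moment $\Psi=(\psi_{N-r+1},\dots,\psi_N)^T$ and $X=\Xi AU$. Note that $P+\partial_z/N$ commutes with $Q-z$, by \eqref{ops}. Thus $PU+U'/N$ also solves the recurrence.

\emph{The case $t_*>0$.} By Lemma \ref{apriori}(b), the recurrence can be solved in both directions with bounded coefficients. This defines $U$, and the two identities in \eqref{A3} hold exactly. The components of $X$ are $\Xi_{N-1}$ and the sums $-\sum_{n=N}^{m+d}\Xi_nQ_{nm}$, for $N-d\le m<N$. This is a triangular system with a bounded inverse. So $\Xi_{N-1},\dots,\Xi_{N+d-1}$ are $O(|X|)$, and the recurrence gives the other $\Xi_n$.

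\emph{The case $t_*=0$.} Let $J=\lfloor N/2\rfloor$. Suppose that $f$ satisfies the rows $N-J<n<N$ of $(Q-z)f=0$. For $\Lambda\ge1$, put $a_j=\Lambda^{-j}|f_{N-j}|$. Solving row $N-j+1$ for $f_{N-j}$, and using Lemma \ref{apriori}(b), we get
\[
a_j\le C(\Lambda^{-1}+t\Lambda^d)\max_{j-2\le i\le j+d}a_i\qquad(2\le j\le J).
\]
For every fixed large $\Lambda$, the prefactor is at most $1/2$ when $N$ is large. Then
\begin{equation}\label{max}\tag{B}
\max_{2\le j\le J}a_j\le\max(a_0,a_1,a_{J+1},\dots,a_{J+d}).
\end{equation}

Impose $f_n=0$ for $n<N-J$. By \eqref{max}, the resulting square linear system has a unique solution for given $f_{N-1}$ and $f_N$. We extend it to $n>N$ by the recurrence. This defines $U$, and $|U_{N-j}|\le C\Lambda_0^j$ for a fixed $\Lambda_0$.

Since $\Lambda$ is arbitrary, \eqref{max} also shows that a solution of size $e^{O(N)}$ which vanishes at $N-1$ and $N$ is negligible near $N$. We apply this, with $J-d$ in place of $J$, to $\psi-U\Psi$ and to $PU+U'/N-UD_N$. This gives the two identities in \eqref{A3}.

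The same argument applies to row solutions, with $N+j-1$ in place of $N-j$. It gives $|\Xi_n|\le C(|\Xi_{N-1}|+|\Xi_N|)$, up to a negligible error. On the other hand,
\[
X=(-\gamma_N\Xi_N,\ \Xi_{N-1})+O\Big(t\max_{0\le k<d}|\Xi_{N+k}|\Big).
\]
The inequality in \eqref{A3} follows.

\emph{The differential equations.} Up to negligible errors, \eqref{A3} gives $\Psi'=-ND_N\Psi$, $X\Psi=R(z,z)=1$, and
\[
X'/N=XD_N+\Xi[P,A]U .
\]
Since $[P,Q]$ is a scalar, the Jacobi identity gives $[P,A]=[[P,\Pi],Q]$. The last term therefore vanishes, because $\Xi Q=z\Xi$ and $QU=zU$ near $N$.

We now replace $\Psi$ and $X$ by the exact solutions with the same values at $0$, and rescale $X$ so that $X\Psi=1$. By Gronwall's lemma these changes are negligible. The upper bounds in (b) come from Lemma \ref{apriori}(c), and the lower bounds from $X\Psi=1$. The lower bounds absorb the negligible errors in the remaining inequalities of (b).

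The rows of $U$ converge to polynomial solutions of the limiting recurrence, so $D_N\to D$ with $D$ polynomial. In the limit we have $P^\infty U=UD$. If $t_*>0$, the triangular system above shows that $f\mapsto fAU$ is a bijection from the limiting row solutions onto $\C^r$. The Jacobi identity gives $fP^\infty AU=fAUD$. This proves (c). \qed

\app{4}{Exact WKB solutions.}

We prove Lemma \ref{WKB} by the classical method of progressive paths \cite{Wa}. Choose a basis in which $D(E)=\xi_0\oplus D_1$, with $D_1$ triangular, and put $\Delta=D_N-D(E)$. Write $v=(1,f)^T$. Then $e^{-NS}v$ is a solution if and only if
\[
S'=\xi_0+(\Delta v)_1,\qquad f'/N+(D_1-\xi_0)f=(\Delta v)_1f-(\Delta v)_{2,\dots,r}.
\]
Take a square centred at $E$. Orient it so that, for every eigenvalue $\lambda$ of $D_1-\xi_0$, the function $\Re\lambda z$ is constant on no side. If $z_\lambda$ is the vertex where this function is smallest, then $\Re\lambda(z-z_\lambda)\ge c|z-z_\lambda|$ on the square. Integration along segments,
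\[
g\longmapsto N\int_{z_\lambda}^ze^{-N\lambda(z-z')}g(z')\,dz',
\]
is therefore a right inverse of $\partial_z/N+\lambda$ on bounded holomorphic functions. Its norm is bounded independently of $N$ and of the size of the square. By triangularity, $\partial_z/N+D_1-\xi_0$ has such a right inverse too.

For a small square and large $N$, $\sup\|\Delta\|$ is small. The contraction principle then gives a solution $f=O(\sup\|\Delta\|)$. At the centre, $(D_N-S')v=-v'/N\to0$, so $S'(E)\to\xi_0$.

In the same way we find a solution $e^{N\hat S}\hat u$ of the second system, with $\hat u$ close to $u_0$. The product $e^{N(\hat S-S)}\hat uv$ is a non-zero constant, so $u=\hat u/(\hat uv)$ has the required properties. We take for $\Omega$ a disc inside the square. \qed

\app{5}{The heat flow at short times.}

We prove Lemma \ref{heat}. Since $\tau\le t\to0$, any quantity $O(e^{CN-cN/\tau})$ is negligible. This gives the first statement of (a). For the second, note that
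\[
g_\tau(\sigma)\,(g_\tau*f)(y+i\sigma)=\frac N{2\pi\tau}\int_\R e^{-Nx^2/2\tau+iNx\sigma/\tau}f(y+x)\,dx .
\]
By Fourier inversion, the integral of this expression over $\sigma\in\R$ is $f(y)$. Shifting $x$ by $i\delta\operatorname{sgn}\sigma$ bounds the expression by
\[
\sqrt{N/\tau}\;e^{CN+N\delta^2/2\tau-N\delta|\sigma|/\tau}.
\]
Its integral over $|\sigma|>\delta$ is therefore negligible.

For (b), translate the segment by $z_y-y=O(\tau)$. The connecting pieces are negligible. By \eqref{saddle}, we are left with $e^{\mp NT_\tau(y)}$ times
\[
\int_{-\delta}^\delta g_\tau(\sigma)\,e^{-N\sigma^2b(\iota\sigma)}\,a(z_y+\iota\sigma)\,d\sigma,
\]
where $\iota=1$ for $\cH^+_\tau$ and $\iota=i$ for $\cH^-_\tau$. Put $\sigma=\epsilon x$, with $\epsilon=\sqrt{\tau/N}$. The integrand becomes the standard gaussian density times $e^{-\tau x^2b(\iota\epsilon x)}a(z_y+\iota\epsilon x)$. Expand this factor in $\epsilon$ at fixed $\tau$. The constant term gives $a(z_y)/\sqrt{1+\tau T''(z_y)}$, up to a negligible tail. The linear term is odd in $x$. The remainder is $O(\epsilon^2(1+x^6)e^{C\tau x^2})$, and it contributes $O(1/N)$. \qed

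\begin{thebibliography}{99}\small

\bibitem{E97} B. Eynard, Eigenvalue distribution of large random matrices, from one matrix to several coupled matrices, Nucl. Phys. B 506 (1997) 633; cond-mat/9707005.

\bibitem{BZ} E. Br\'ezin and A. Zee, Universality of the correlations between eigenvalues of large random matrices, Nucl. Phys. B 402 (1993) 613.

\bibitem{E98} B. Eynard, Correlation functions of eigenvalues of multi-matrix models, and the limit of a time dependent matrix, cond-mat/9801075.

\bibitem{PS} L. Pastur and M. Shcherbina, Universality of the local eigenvalue statistics for a class of unitary invariant random matrix ensembles, J. Stat. Phys. 86 (1997) 109.

\bibitem{DKMVZ} P. Deift, T. Kriecherbauer, K. T-R McLaughlin, S. Venakides and X. Zhou, Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory, Comm. Pure Appl. Math. 52 (1999) 1335.

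\bibitem{SV} K. Schubert and M. Venker, Empirical spacings of unfolded eigenvalues, arXiv:1505.07664.

\bibitem{DK} M. Duits and A. B. J. Kuijlaars, Universality in the two matrix model: a Riemann--Hilbert steepest descent analysis, Comm. Pure Appl. Math. 62 (2009) 1076.

\bibitem{Mo} M. Y. Mo, Universality in the two matrix model with a monomial quartic and a general even polynomial potential, Comm. Math. Phys. 291 (2009) 863.

\bibitem{DKM} M. Duits, A. B. J. Kuijlaars and M. Y. Mo, The Hermitian two matrix model with an even quartic potential, Mem. Amer. Math. Soc. 217 (2012), no. 1022; see also their survey arXiv:1210.0097.

\bibitem{FG} A. Figalli and A. Guionnet, Universality in several-matrix models via approximate transport maps, Acta Math. 217 (2016) 81.

\bibitem{AH} A. Aggarwal and J. Huang, Local statistics and concentration for non-intersecting Brownian bridges with smooth boundary data, arXiv:2308.04318.

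\bibitem{TW} C. A. Tracy and H. Widom, Differential equations for Dyson processes, Comm. Math. Phys. 252 (2004) 7.

\bibitem{SA} B. D. Simons and B. L. Altshuler, Universalities in the spectra of disordered and chaotic systems, Phys. Rev. B 48 (1993) 5422.

\bibitem{EM} B. Eynard and M. L. Mehta, Matrices coupled in a chain: I. Eigenvalue correlations, J. Phys. A 31 (1998) 4449.

\bibitem{BEH} M. Bertola, B. Eynard and J. Harnad, Duality, biorthogonal polynomials and multi-matrix models, Comm. Math. Phys. 229 (2002) 73.

\bibitem{G} A. Guionnet, First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models, Comm. Math. Phys. 244 (2004) 527.

\bibitem{EMc} N. M. Ercolani and K. T-R McLaughlin, Asymptotics and integrable structures for biorthogonal polynomials associated to a random two-matrix model, Physica D 152--153 (2001) 232.

\bibitem{H} A. Hardy, Average characteristic polynomials of determinantal point processes, Ann. Inst. H. Poincar\'e Probab. Statist. 51 (2015) 283.

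\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{DGK} M. Duits, D. Geudens and A. B. J. Kuijlaars, A vector equilibrium problem for the two-matrix model in the quartic/quadratic case, Nonlinearity 24 (2011) 951.

\bibitem{NS} E. M. Nikishin and V. N. Sorokin, \emph{Rational Approximations and Orthogonality}, American Mathematical Society, 1991.

\bibitem{K} S. Karlin, \emph{Total Positivity}, vol. I, Stanford University Press, 1968.

\bibitem{GM} A. Guionnet and \'E. Maurel-Segala, Matrix models at low temperature, arXiv:2210.05239.

\bibitem{AKLR} A. I. Aptekarev, V. Kalyagin, G. L\'opez Lagomasino and I. A. Rocha, On the limit behavior of recurrence coefficients for multiple orthogonal polynomials, J. Approx. Theory 139 (2006) 346.

\bibitem{Wa} W. Wasow, \emph{Asymptotic Expansions for Ordinary Differential Equations}, Interscience, 1965.

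\end{thebibliography}
\end{document}
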